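# Joint Stochastic Power Control and Receiver Adaptation Without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study distributed power control (PC) in which the transmit powers and the receivers are updated together, one noisy step at a time. We assume a peak power limit, smooth standard interference with a noise floor, and unbiased measurements with bounded moments. The step sizes are nonincreasing Robbins–Monro sequences, and the ratios between the users' power steps have bounded variation. No relation between power steps and receiver steps is required. We prove that, with probability one and from any initial state, the powers converge, the receiver gradients vanish, and every user below peak power attains its signal-to-interference ratio (SIR) target. The receivers need not be convex.

For blind minimum mean-squared error (MMSE) receivers, the limit is the global optimum. This establishes, under a peak power limit, the convergence of a parallel algorithm that Luo, Ulukus, and Ephremides supported by simulation. If the limit is inactive at the optimum and the steps are power laws with exponents in $(1/2,1)$, the powers are within $o(n^{-1/2})$ of those of a system that knows the optimal filters. Examples show that neither the peak power limit nor the condition on the power steps can be dropped.

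**Index Terms**—Adaptive receivers, distributed algorithms, stochastic approximation, stochastic power control.

## I. INTRODUCTION

A wireless network can reduce interference by lowering its transmit powers and by improving its receivers. When interference is known exactly, the two combine easily. Yates [2] proved that the power iteration converges for every feasible standard interference function, and the interference left by an optimal linear receiver is standard [3]. When only noisy samples are available, each task is understood separately: stochastic PC converges for fixed receivers [4], [5], and the blind MMSE receiver converges for fixed powers [6].

Joint stochastic algorithms were considered in [7]–[9], and local convergence was shown in [8]. (We rely on the account of [8] in [1], and have not been able to compare our results with the later article [9].) Luo, Ulukus, and Ephremides [1] treated an imperfect receiver as a bias in the interference estimate. To make this bias vanish, their analysis places a growing number of receiver iterations between power updates. They also proposed a practical algorithm with one receiver update per power update. They noted that their theorems do not cover it, and reported from simulations that it converges for small steps.

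The same difficulty arises in other coupled recursions. It is commonly handled by making one recursion asymptotically slower than the other [10], or, as in the actor–critic analyses [11], [12], by keeping the step-size ratio below a threshold. Closest to our method are [13] and [14], on policy mirror descent in finite discounted Markov decision processes. They use monotonicity to allow any constant actor step in the noiseless iteration, and their stochastic results use batches of samples. In particular, [14] controls a one-sided Bellman residual under fixed coordinate weights. The power deficit used below is the analog of that residual.

In this paper, we show that under a peak power limit, and the regularity conditions of Section II, the relative speed of the powers and the receivers is irrelevant to convergence. Each update may use a single sample, the receivers may be nonconvex, and all the recursions may run on different time scales. The reason is as follows. A receiver update lowers its own user's power deficit on average and affects no other user. A power increase passes on only a fraction of the deficit that it removes. Hence, once the noise is filtered out, the total upward movement of the powers is finite.

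Section II defines the algorithms, and Section III gives the main theorem. Section IV applies it to blind MMSE and nonconvex receivers. Section V shows what happens without the peak power limit or the condition on the power steps. Section VI concludes. Proofs are in the Appendices and use no result of [1].

## II. ADAPTIVE STANDARD PC ALGORITHMS

There are $K$ users, with power vector $p\in\mathcal P=[0,P]^K$. The receiver of user $i$ has a parameter $x_i$ in a convex set $X_i\subset\mathbb R^{d_i}$, and its SIR requirement is $p_i\ge J_i(p,x_i)$. We write $\|\cdot\|$ for the maximum norm over users, $|\cdot|$ for the Euclidean norm, and $t^+=\max\{t,0\}$.

**Definition 1:** The interference function $J$ is *adaptive standard* if there are constants $N_0,L>0$ such that the following hold on $\mathcal P\times X_i$ for every $i$.

- Noise floor. $J_i(p,x)\ge N_0$.
- Monotonicity. If $p\ge y$, then $J_i(p,x)\ge J_i(y,x)$.
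- Scalability. For $0\le\lambda\le1$, $J_i(\lambda p,x)-N_0\ge\lambda(J_i(p,x)-N_0)$.
- Smoothness. $J_i$ and $\nabla_xJ_i$ are bounded by $L$ and are $L$-Lipschitz in each argument.

If $J_i$ is concave in $p$, scalability follows from the noise floor.

Let $I_i(p)=\inf_xJ_i(p,x)$. As in [2], the equations
$$p_i=\min\{I_i(p),P\},\qquad i=1,\dots,K\tag{1}$$
have exactly one solution $p^*$. Existence follows from Brouwer's theorem. If $p$ and $y$ were solutions whose smallest ratio is $\lambda=p_i/y_i<1$, then monotonicity and scalability would give $p_i>\lambda y_i$, a contradiction. When $p\ge I(p)$ is feasible in $\mathcal P$, its componentwise smallest solution is $p^*$ [2].

Write $J_i(n)=J_i(p(n),x_i(n))$ and $g_i(n)=\nabla_xJ_i(p(n),x_i(n))$. Consider the parallel updates
$$p_i(n+1)=\big[(1-\alpha_i(n))p_i(n)+\alpha_i(n)(J_i(n)+w_i(n))\big]_0^P,\tag{2}$$
$$x_i(n+1)=x_i(n)-G_i(n)(g_i(n)+\zeta_i(n))+\beta_i(n),\tag{3}$$
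where $[\cdot]_0^P$ denotes clipping to $[0,P]$. Let $E_n$ denote expectation given the history before the $n$th measurements.

**Definition 2:** The algorithm (2), (3) is *adaptive standard* if $J$ is adaptive standard, $x_i(n)\in X_i$ for all $n$, and there is a deterministic nonincreasing sequence $a(n)\le1$ for which the following hold.

- Step condition. The $\alpha_i(n)\in(0,a(n)]$ are deterministic. The matrices $G_i(n)$ are symmetric, determined by the history, and have eigenvalues in $[0,a(n)]$.
- Mean condition. $E_nw_i(n)=0$, $E_n\zeta_i(n)=0$, and $E_n|\beta_i(n)|\le La(n)^2$.
- Moment condition. $E_n|\zeta_i(n)|^2\le L$, and for every $q$ there is a constant $L_q$ with $E_n|w_i(n)|^q\le L_q$.

The noises at a given time may be arbitrarily correlated, so one sample can drive both updates.

**Definition 3:** The power steps are *compatible* if, for every pair of users, at least one of the sequences $\alpha_i/\alpha_j$ and $\alpha_j/\alpha_i$ has bounded variation.

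Products of sequences of bounded variation have bounded variation. We can therefore number the users so that, for some $H\ge 1$ and all $j\ge k$, the supremum and the total variation of $\alpha_j/\alpha_k$ are at most $H$. Constant steps are compatible with $H=1$. Steps of the form $c_i(n+n_i)^{-\theta_i}$ are compatible for any choice of parameters, since their ratios are eventually monotone. Definition 3 does not involve the receiver steps.

## III. CONVERGENCE OF ADAPTIVE STANDARD PC ALGORITHMS

### A. A Lyapunov Function for the Power Deficits

Define
$$\tau=\frac{N_0}{2L},\qquad\kappa=\frac{2L}{2L+\tau}<1,\qquad B=\frac{2L+P+\tau}{\tau}.$$
The first lemma bounds the response of the interference to a relative change of the powers.

**Lemma 1:** For $p,y\in\mathcal P$, let $\lambda^\pm=\max_j(\pm(p_j-y_j))^+/(y_j+\tau)$. Then
$$-\lambda^-\le\frac{J_i(p,x)-J_i(y,x)}{J_i(y,x)-N_0/2}\le\lambda^+.$$

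Suppose that user $j$ has relative power deficit $\rho_j\ge0$, so that the fastest relative power increase is $M=\max_j\alpha_j\rho_j$. The next lemma gives a function that pays for this increase, however far apart the step sizes are. Put $\delta=(1-\kappa)/K$, define $\phi_K,\dots,\phi_1$ by $\delta\phi_k=1+BH\sum_{l>k}\phi_l$, and let
$$V(\rho,\alpha)=\sum_{k=1}^K\phi_k\max_{j\ge k}\frac{\alpha_j}{\alpha_k}\rho_j.\tag{4}$$

**Lemma 2:** Suppose that $0<\alpha_j\le1/B$, that $\alpha_j\le H\alpha_k$ for $j\ge k$, and that
$$\tilde\rho_j=\rho_j+\omega_j(\kappa M-\alpha_j\rho_j),\qquad1\le\omega_j\le B.$$
Then $V(\tilde\rho,\alpha)\le V(\rho,\alpha)-M$.

Both lemmas are proved in Appendix A.

### B. Probability One Convergence

**Theorem 1:** Consider an adaptive standard algorithm with compatible power steps and any initial state.

1. There is a constant $C$, depending only on $K,P,N_0,L,(L_q)$, and $H$, such that for every $T$
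$$\sum_{n<T}\sum_iE\Big[\alpha_i(n)\big(p_i(n)-\min\{J_i(n),P\}\big)^2+g_i(n)^TG_i(n)g_i(n)\Big]\le C\Big(1+\sum_{n<T}a(n)^2\Big).\tag{5}$$
2. Suppose that $\sum a(n)^2<\infty$ and $\sum_n\alpha_i(n)=\infty$ for all $i$. Then, with probability one, $p_i(n)$ and $J_i(n)$ converge, and their limits satisfy $p_i^\infty=\min\{J_i^\infty,P\}$.
3. Suppose in addition that $G_i(n)=\mu_i(n)\,\mathrm{Id}$. Then, almost surely on the event that $\sum_n\mu_i(n)=\infty$ for all $i$, every $g_i(n)$ tends to zero. If also each $X_i$ is bounded and each $J_i$ is convex in $x_i$, then $p^\infty=p^*$ on that event.

The proof is given in Appendix B.

Part 2 says that each user asymptotically meets its SIR target with equality or transmits at peak power. The bound (5) has the form familiar from stochastic gradient descent, although the users do not descend a common objective. For constant scalar steps equal to any fixed positive multiples of $T^{-1/2}$, it shows that the mean-square power residuals and gradients, averaged over $T$ iterations, are $O(T^{-1/2})$. The constant that we obtain can be exponential in $K$.

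## IV. EXAMPLES OF ADAPTIVE STANDARD PC ALGORITHMS

### A. System Model

We use the synchronous code-division multiple-access model of [1]. The base station of user $i$ observes
$$z_i=\sum_j\sqrt{p_jh_{ij}}\,b_js_j+v_i.$$
The signatures $s_j$ are unit vectors, the gains satisfy $h_{ij}\ge0$ and $h_{ii}>0$, and the symbols $b_j$ are independent equiprobable signs. The noise $v_i$ is Gaussian with mean zero and covariance $\sigma^2\mathrm{Id}$, where $\sigma>0$. It is independent of the symbols, shared by users at the same station, and independent across stations. Symbols and noises are independent over time.

The filter of user $i$ is $c_i=s_i+x_i$ with $x_i\perp s_i$, and its SIR target is $\gamma_i>0$. Put $\Gamma_i=\gamma_i/h_{ii}$ and $\Pi_i=\mathrm{Id}-s_is_i^T$. Then
$$J_i(p,c_i)=\Gamma_i\,c_i^TA_i(p)c_i,\qquad A_i(p)=\sigma^2\mathrm{Id}+\sum_{j\ne i}p_jh_{ij}s_js_j^T.$$
Let $p^*$ solve (1), with the infimum taken over all these filters. Let $c_i^*$ be the MMSE filter at $p^*$, characterized by $\Pi_iA_i(p^*)c_i^*=0$.

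### B. Parallel PC With Blind MMSE Receivers

With a prime denoting the next iterate, the algorithm is
$$p_i'=\big[(1-\alpha_i)p_i+\alpha_i\big(\Gamma_i(c_i^Tz_i)^2-\gamma_ip_i\big)\big]_0^P,\qquad c_i'=c_i-\mu_i(c_i^Tz_i)\Pi_iz_i.\tag{6}$$
Apart from the clipping, this is [1, (47)–(50)]. We call a step-size sequence *regular* if it is deterministic, nonincreasing, takes values in $(0,1]$, and is square summable but not summable.

**Theorem 2:** Let $P<\infty$. If all $\alpha_i$ and $\mu_i$ are regular and the $\alpha_i$ are compatible, then (6) converges to $(p^*,c^*)$ with probability one from any initial state.

The proof is given in Appendix C. The initial filters need not be able to support the SIR targets.

The next theorem shows that having to learn the filters has no first-order effect on the powers. Let $p^\circ(n)$ follow the power update in (6) with the filters fixed at $c^*$, driven by the same symbols and noises.

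**Theorem 3:** In Theorem 2, suppose that $p_i^*<P$ for all $i$. Suppose that each step-size sequence has the form $c(n+n_0)^{-\vartheta}$, with its own parameters and with $1/2<\vartheta<1$. Let $\theta$ be the smallest exponent. Then, with probability one, for every $\epsilon>0$,
$$\|p(n)-p^\circ(n)\|=O(n^{-\theta+\epsilon}).$$

The proof is given in Appendix D. In particular, the difference and its running average are both $o(n^{-1/2})$.

### C. Nonconvex Receivers

Let $c_i=s_i+\Pi_i\psi_i(x_i)$ with $x_i\in\mathbb R^{d_i}$, where $\psi_i$ and its first two derivatives are bounded. This includes interference cancellers built from phase shifters or saturating weights. The interference is affine in $p$ with nonnegative coefficients, and $|c_i|\ge1$. Thus Definition 1 holds with $X_i=\mathbb R^{d_i}$ and $N_0=\sigma^2\min_i\Gamma_i$.

The gradient of $\Gamma_i(c_i^Tz_i)^2$ with respect to $x_i$ is an unbiased estimate of $g_i$ with bounded moments. Using it in (3), together with the power update in (6), gives an algorithm covered by Theorem 1. Here the theorem gives stationarity of the receivers rather than global optimality.

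## V. EXAMPLES OF DIVERGENCE

### A. No Peak Power Limit

We now consider the algorithm as it was proposed in [1]. The condition $(1+\gamma_i)\alpha_i\le1$ keeps its powers nonnegative.

**Theorem 4:** Let $P=\infty$ in (6). Suppose that $(1+\gamma_i)\alpha_i(n)\le1$, and that the targets are feasible, so that $p^*=I(p^*)$ exists. Fix the initial state.

1. For step sizes as in Theorem 2, with probability one, either the powers are unbounded or the algorithm converges to $(p^*,c^*)$.
2. If these step sizes are $\alpha_i(n)=\bar\alpha_ia(n)$ and $\mu_i(n)=\bar\mu_ia(n)$, then the probability of convergence is at least $1-C\sum a(n)^2$, where $C$ does not depend on the sequence $a$.
3. Suppose that the signatures are linearly independent, that $h_{12}h_{21}>0$, and that all steps are deterministic and at least $(n+2)^{-r}$ for some $r$. Then $p_1(n)\to\infty$ with positive probability. If the steps are constant, this probability is one.

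The proof is given in Appendix E. Part 3 applies to [1, Example 1], while Part 2 is consistent with the convergence observed there. A rare noise sample enlarges a filter, a large filter raises a power, and a large power destabilizes another user's filter. A similar mechanism is known for Euler schemes with superlinear coefficients [16].

### B. Incompatible Power Steps

With optimal receivers and exact measurements, PC converges under totally asynchronous updates [2]. With adaptive receivers, the users' relative speeds can no longer vary arbitrarily.

**Theorem 5:** There are a six-user system with $P=100$ and $p^*=(3,\dots,3)$, and an initial state, with the following property. For every $\epsilon>0$, there are regular step sizes for which, with probability at least $1-\epsilon$, algorithm (6) satisfies
$$\liminf_np_i(n)\le6,\qquad\limsup_np_i(n)\ge99\qquad\text{for all }i.$$

The proof is given in Appendix F. It exploits outdated filters, in the spirit of the counterexamples of Williams and Baird for asynchronous policy iteration [15].

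## VI. CONCLUSION

For adaptive standard algorithms with a peak power limit and compatible power steps, convergence does not require the powers to wait for the receivers, or the receivers for the powers. With regular step sizes, the parallel blind MMSE algorithm reaches the global optimum with probability one, and this can fail if either condition is removed. Temporally correlated measurements and feedback delays are not covered by our analysis.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* We suppress $i$ and $x$. Let $\hat p=(p-\lambda^+\tau\mathbf 1)^+$. Then $\hat p/(1+\lambda^+)\le y$, so Definition 1 gives
$$J(p)\le J(\hat p)+L\tau\lambda^+\le N_0+(1+\lambda^+)(J(y)-N_0)+\lambda^+N_0/2.$$
Similarly, $\lambda^-<1$ and $p\ge((1-\lambda^-)y-\lambda^-\tau\mathbf1)^+$, so
$$J(p)\ge J((1-\lambda^-)y)-L\tau\lambda^-\ge N_0+(1-\lambda^-)(J(y)-N_0)-\lambda^-N_0/2.$$
Rearranging gives the two bounds. □

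*Proof of Lemma 2:* We may assume $M>0$. Put $f_j=\alpha_j\rho_j$ and $M_l=\max_{j\ge l}f_j$, so that $V=\sum_l\phi_lM_l/\alpha_l$. The new value $\tilde f_j=f_j+\omega_j\alpha_j(\kappa M-f_j)$ is a convex combination of $f_j$ and $\kappa M$.

Let $k$ be the largest index with $M_k\ge(1-(k-1)\delta)M$. The index $1$ has this property. Then $M_k\ge(\kappa+\delta)M$, and maximality gives $f_j<M_k-\delta M$ for $j>k$. Hence $f_k=M_k$, and
$$\tilde f_k\le M_k-\alpha_k\delta M,\qquad\tilde f_j\le M_k-\delta M\quad(j>k).$$
Thus $\tilde M_k\le M_k-\alpha_k\delta M$. For $l<k$, we have $M_l\ge\kappa M$, so $\tilde M_l\le M_l$. For $l>k$, we have $\tilde M_l\le M_l+BH\alpha_lM$. The change in $V$ is therefore at most $(-\delta\phi_k+BH\sum_{l>k}\phi_l)M=-M$. □

## APPENDIX B
## PROOF OF THEOREM 1

Constants $C$ depend only on the quantities listed in the theorem. Let $a_0\le\min\{N_0^2/4,1/(2B)\}$ be a constant that will be fixed in Step 5. The constants obtained before then do not depend on it. A time with $a(n)>a_0$ contributes at most $Ca(n)\le Ca(n)^2/a_0$ to the left side of (5). After shifting time, we may therefore assume $a(0)\le a_0$. Write $S=\sum_{n<T}a(n)^2$.

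*Step 1: A comparison process.* Divide time into the blocks $\{0\}$ and $[2^{k-1},2^k)$, $k\ge1$. Let $\bar a_k$ be the value of $a$ at the start of block $k$. Each block is at most twice as long as its predecessor, and $\sqrt{\bar a_k}\le2^k\bar a_k^2+2^{-k/3}$. Summing over the blocks that start before $T$ gives
$$\sum_k2^k\bar a_k^2\le CS,\qquad\sum_k\sqrt{\bar a_k}\le C(1+S).\tag{7}$$
From now on, $a$ denotes $\bar a_k$ for the current block, and we omit $n$.

At the start of each block, *reset* $y=p$ and $m=0$. Define
$$Z_i=J_i(y,x_i)-m_i,\qquad\bar g_i=\nabla_xJ_i(y,x_i),\qquad\xi_i=-\bar g_i^TG_i\zeta_i,$$
and make the *ordinary step*
$$y_i'=\min\{y_i+\alpha_i(Z_i-y_i),P\},\qquad m_i'=[m_i+\xi_i]_{-\sqrt a}^{\sqrt a}.$$
Primes denote values after this step and before any reset. Note that $y$ uses the actual receivers $x_i$. Since $|m_i|\le N_0/2$, we have $0<Z_i\le2L$, $y\in\mathcal P$, and
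$$J_i(y,x_i)-N_0/2\le Z_i\le\kappa(Z_i+\tau).\tag{8}$$

*Step 2: The comparison error.* We claim that, for some even $q\ge4$,
$$E\|p'-y'\|^q\le Ca^{q/2}.\tag{9}$$
Let $e_i=(p_i-y_i)/(y_i+\tau)$, and let $\hat p_i,\hat y_i$ be the next values before clipping. Then
$$|e_i'|\le|\hat p_i-\hat y_i|/(\hat y_i+\tau).$$
For $\hat y_i\le P$, this holds because clipping is nonexpansive. For $\hat y_i>P$, either $e_i'=0$, or $\hat p_i\le p_i'<P$ and $|e_i'|=1-\frac{p_i'+\tau}{P+\tau}\le1-\frac{\hat p_i+\tau}{\hat y_i+\tau}$.

Write $(\hat p_i-\hat y_i)/(\hat y_i+\tau)=U+\alpha_iw_i/(\hat y_i+\tau)$, where $U$ is determined by the history. By Lemma 1 and (8),
$$|U|\le(1-\lambda)|e_i|+\lambda\big(\kappa\|e\|+\sqrt a/\tau\big),\qquad\lambda=\alpha_i\frac{Z_i+\tau}{\hat y_i+\tau}\in[\alpha_i/B,B\alpha_i].$$
With $\kappa_1=(1+\kappa)/2$, we have $\kappa\|e\|+\sqrt a/\tau\le\max\{\kappa_1\|e\|,C\sqrt a\}$. Fix an even $q\ge4$ with $8B^2K\kappa_1^q\le1$. By convexity,
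$$U^q\le(1-\alpha_i/B)e_i^q+B\alpha_i\Big(\kappa_1^q\sum_je_j^q+Ca^{q/2}\Big).$$
The mean and moment conditions, followed by Young's inequality, give
$$E_n(e_i')^q\le U^q+C(\alpha_i^2U^{q-2}+\alpha_i^q)\le\Big(1+\frac{\alpha_i}{2B}\Big)U^q+C\alpha_ia^{q/2}.$$
Combining these bounds,
$$E(e_i')^q\le\Big(1-\frac{\alpha_i}{2B}\Big)Ee_i^q+\frac{\alpha_i}{4B}\max_jEe_j^q+C_0\alpha_ia^{q/2}.$$
Since $e=0$ at the start of the block, induction gives $E(e_i')^q\le4BC_0a^{q/2}$, which proves (9).

A reset changes $y$ and $Z$ by at most $C(\|p'-y'\|+\sqrt a)$. By (7) and (9), the expected total size of the resets up to time $T$ is at most $C(1+S)$.

*Step 3: Deficits and interference.* List the states in order, including those just before and just after each reset. Call user $i$ *saturated* if $y_i=P$ in the current state or an earlier one, and $Z_i\ge y_i$ in every state from that one through the current one. Define
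$$u_i=\frac{Z_i-y_i}{y_i+\tau},\qquad\rho_i=\begin{cases}0,&i\text{ saturated},\\u_i^+,&\text{otherwise},\end{cases}\qquad M=\max_j\alpha_j\rho_j\le Ba.$$
Let $\pi_j=y_j'-y_j\ge0$ if $j$ is saturated, and $\pi_j=0$ otherwise. Then
$$\max_j\frac{(y_j'-y_j)^+}{y_j+\tau}\le M+\frac1\tau\sum_j\pi_j.\tag{10}$$
A period of saturation starts at $y_j=P$, and during it only resets can lower $y_j$. Hence the sum of $\pi_j$ over time is at most the total size of the resets.

Let $\Delta_i=x_i'-x_i$. The first-order Taylor remainder of $J_i(y,\cdot)$ is at most $2L\min\{|\Delta_i|^2,|\Delta_i|\}\le C(|\Delta_i-\beta_i|^2+|\beta_i|)$. Moreover,
$$\bar g_i^TG_ig_i=d_i-\tfrac12(g_i-\bar g_i)^TG_i(g_i-\bar g_i),\qquad d_i=\tfrac12\big(g_i^TG_ig_i+\bar g_i^TG_i\bar g_i\big)\ge0.$$
By (9), $E|g_i-\bar g_i|^2\le Ca$. Therefore
$$J_i(y,x_i')-J_i(y,x_i)=-d_i+\xi_i+r_i,\qquad E|r_i|\le Ca^2.$$
Let $o_i=m_i+\xi_i-m_i'$. Apply Lemma 1 at $x_i'$, and use (8), (10), and $J_i(y,x_i')\le J_i(y,x_i)+L|\Delta_i|$. This gives
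$$Z_i'\le Z_i+\kappa(Z_i+\tau)M-d_i+\varepsilon_i,\tag{11}$$
where $\varepsilon_i=|r_i|+|o_i|+LM|\Delta_i|+(L/\tau)\sum_j\pi_j$.

Clipping gives $(m_i')^2+2\sqrt a\,|o_i|\le(m_i+\xi_i)^2$. Also, $E_n\xi_i=0$ and $E_n\xi_i^2\le L|G_i\bar g_i|^2\le2Lad_i$. Summing from the start of a block yields $\sum E|o_i|\le L\sqrt a\sum Ed_i$.

Let $\mathcal E$ and $\mathcal D$ be the sums of $E\varepsilon_i$ and $Ed_i$ over all $i$ and $n<T$. Both are finite. Since $E[M|\Delta_i|]\le Ca^2$, we obtain
$$\mathcal E\le C(1+S)+L\sqrt{a_0}\,\mathcal D.\tag{12}$$

*Step 4: The deficit recursion.* We claim that
$$\rho_i'\le\rho_i+(1+\rho_i)(\kappa M-\alpha_i\rho_i)+C(\varepsilon_i+a^2).\tag{13}$$
The right side is nonnegative because $1+\rho_i\le B\le1/\alpha_i$. So suppose that $\rho_i'>0$. Then $Z_i'>y_i'$, and user $i$ is unsaturated after the step. This forces $y_i'<P$, and it also forces $i$ to be unsaturated before the step. Thus $\rho_i=u_i^+$ and $y_i'+\tau=(y_i+\tau)(1+\alpha_iu_i)$, with $-1<u_i\le B$. By (11),
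$$\rho_i'\le\frac{(1+u_i)(1+\kappa M)}{1+\alpha_iu_i}-1+\frac{\varepsilon_i}\tau\le u_i+(1+u_i)(\kappa M-\alpha_iu_i)+C(\varepsilon_i+a^2).$$
For $u_i\ge0$, this is (13). For $u_i<0$, the first two terms on the right sum to at most $\kappa M$, which again gives (13).

Likewise, if $\rho_i>0$ after a reset, then $i$ was unsaturated before it. A reset therefore increases $\rho_i$ by at most $C$ times its size.

*Step 5: Summation.* On $[0,B]^K$, the function $V$ is bounded, nondecreasing, and Lipschitz in $\rho$, uniformly in $n$. By compatibility, the changes of $V$ caused by replacing $\alpha(n)$ with $\alpha(n+1)$ total at most $C$. Hence Lemma 2 and (13) give
$$\sum_{n<T}EM(n)\le C(1+S+\mathcal E).$$
Since $Z_i$ is bounded, summing (11) then gives $\mathcal D\le C_1(1+S+\mathcal E)$. Choose $a_0$ so that $C_1L\sqrt{a_0}\le1/2$. By (12), each of $\mathcal D$, $\mathcal E$, and $\sum EM$ is at most $C(1+S)$.

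By (10) and (11), the expected total upward movements of $y_i$ and $Z_i$ are at most $C(1+S)$. These processes are bounded, so the same holds for their total variations. Finally, we have $g_i^TG_ig_i\le2d_i$ and
$$\alpha_i|y_i-\min\{Z_i,P\}|\le|y_i'-y_i|,$$
$$(p_i-\min\{J_i(n),P\})^2\le C\big(|y_i-\min\{Z_i,P\}|+\|p-y\|^2+a\big).$$
Together with (7) and (9), these inequalities prove Part 1.

*Step 6: Limits.* Suppose that $\sum a(n)^2<\infty$. Then $y$ and $Z$ have finite total variation almost surely, so they converge. By (7) and (9), $\sum_nE\|p-y\|^q<\infty$, so $p-y\to0$. Also $m\to0$. Hence $p_i(n)$ and $J_i(n)$ converge. Since $\sum\alpha_i=\infty$, (5) forces $p_i^\infty=\min\{J_i^\infty,P\}$. This proves Part 2.

In Part 3, almost surely $\sum\mu_i|g_i|^2<\infty$ and $\sum(\beta_i-\mu_i\zeta_i)$ converges. In particular, $\liminf|g_i|=0$ on the stated event. Suppose that $\limsup|g_i|>2\eta>0$. Then there are infinitely many disjoint intervals $[n_1,n_2)$ on which $|g_i|\ge\eta$, with $|g_i(n_1)|>2\eta$ and $|g_i(n_2)|<\eta$. The sums of $\mu_i|g_i|$ over these intervals tend to zero, so $x_i(n_2)-x_i(n_1)\to0$. As $p$ converges, this contradicts smoothness. Thus $g_i\to0$.

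In the convex case, $0\le J_i(n)-I_i(p(n))\le\operatorname{diam}(X_i)|g_i(n)|\to0$, so $p^\infty$ solves (1). □

## APPENDIX C
## PROOF OF THEOREM 2

We first bound the filters. We have $E_n[(c_i^Tz_i)\Pi_iz_i]=\Pi_iA_i(p)c_i=g_i/(2\Gamma_i)$. Since $p\in\mathcal P$, there is an $R_0$ such that
$$x_i^TA_i(p)c_i\ge\sigma^2|x_i|^2-C|x_i|\ge0\qquad\text{for }|x_i|\ge R_0.$$
The function $f(x)=((|x|-R_0)^+)^2$ has a Lipschitz gradient, so
$$E_nf(x_i')\le(1+C\mu_i^2)f(x_i)+C\mu_i^2.$$
A nonnegative process satisfying such an inequality with $\sum\mu_i^2<\infty$ converges almost surely [17]. Hence the filters are almost surely bounded.

Fix $R\ge2\max_i|x_i(0)|$ with $R>0$. Modify (6) by setting $\mu_i=0$ whenever $|x_i|>R$, and by cancelling every filter step longer than $R$. Then $x_i$ stays in the ball $X_i$ of radius $2R$ in $s_i^\perp$, where Definition 1 holds with $N_0=\sigma^2\min_i\Gamma_i$. The cancellation is a term $\beta_i$ in (3), and $E_n|\beta_i|\le C\mu_i^2$ by the second moment of the step. The estimates are unbiased, with bounded moments of all orders.

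Take $G_i=\mu_i\mathrm{Id}/(2\Gamma_i)$, and let $a(n)$ be the maximum of the original $\alpha_i(n)$ and $\mu_i(n)/(2\Gamma_i)$. Definition 2 then holds from some deterministic time onward.

The two algorithms coincide on the event $\sup_{i,n}|x_i(n)|\le R/2$, whose probability tends to one as $R\to\infty$. By Theorem 1, almost surely $p(n)\to p^\infty$, $g_i(n)\to0$, and $p_i^\infty=\min\{J_i^\infty,P\}$. Since $A_i\succeq\sigma^2\mathrm{Id}$, the filter $c_i(n)$ tends to the MMSE filter at $p^\infty$. Thus $J_i^\infty=I_i(p^\infty)$, and $p^\infty=p^*$. □

## APPENDIX D
## PROOF OF THEOREM 3

We use the following rate estimate, in which the implied constants may be random.

**Lemma 3:** Suppose that finitely many vector sequences satisfy, almost surely for large $n$,
$$e_l'=(\mathrm{Id}-\eta_lQ_l)e_l+\eta_l(f_l+W_l).$$
Here $Q_l\succeq\mathrm{Id}$ is a fixed symmetric matrix, and $\eta_l$ is a power law with exponent in $[\theta,1)$. Suppose that, for some $s\ge0$ and $\kappa_0<1$ and for every $q\ge2$,
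$$E_nW_l=0,\qquad E_n|W_l|^q=O(n^{-qs}),\qquad|f_l|\le\kappa_0\max_k|e_k|+O(n^{-s-\theta/2}).$$
Then $e_l=O(n^{-t})$ almost surely for every $0<t<s+\theta/2$.

*Proof:* Let $U_l$ solve the recursion with $f_l=0$, started from zero at a large deterministic time. For fixed $q$, a stopping argument lets us assume that the constant in the moment bound is deterministic. The Burkholder and Minkowski inequalities give
$$(E|U_l(n)|^q)^{2/q}\le C\sum_{k<n}\eta_l(k)^2k^{-2s}\prod_{k<j<n}(1-\eta_l(j))^2=O(\eta_l(n)n^{-2s}).$$
For large $q$, the Borel–Cantelli lemma yields $U_l=O(n^{-t})$. Hence $r_l=e_l-U_l$ eventually satisfies
$$|r_l'|\le(1-\eta_l)|r_l|+\eta_l\big(\kappa_0\max_k|r_k|+Cn^{-t}\big).$$
Since $n\eta_l(n)\to\infty$, induction gives $\max_l|r_l|\le Dn^{-t}$ for a sufficiently large $D$. □

By Theorem 1 with $G_i=0$, and uniqueness in (1) for the fixed filters $c^*$, we have $p^\circ\to p^*$. The limit is interior and $\alpha_iw_i\to0$ almost surely. Both power sequences are therefore clipped only finitely often.

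Let $F\ge0$ be the matrix of the affine map $p\mapsto J(p,c^*)$. The noise floor gives $Fp^*\le\kappa_2p^*$ for some $\kappa_2<1$. Since $\Pi_iA_i(p^*)c_i^*=0$,
$$J_i(p,c_i)-p_i^*=[F(p-p^*)]_i+O\big(|c_i-c_i^*|^2+|c_i-c_i^*|\,\|p-p^*\|\big).\tag{14}$$

First apply Lemma 3 with $s=0$ to the sequences $(p_i-p_i^*)/p_i^*$ and $\omega(c_i-c_i^*)$, where $\omega>0$ is a small constant. For the powers, take $\eta=\alpha_i$ and $Q=1$. The condition on $f$ follows from (14) and Theorem 2. For the filters, take $\eta=\sigma^2\mu_i$ and $Q=\Pi_iA_i(p^*)\Pi_i/\sigma^2$ on $s_i^\perp$. Then $f=-\omega\sigma^{-2}\Pi_i(A_i(p)-A_i(p^*))c_i$, which satisfies the condition when $\omega$ is small. Thus $p-p^*$ and $c_i-c_i^*$ are $O(n^{-\theta/2+\epsilon})$. The same argument applies to $p^\circ-p^*$.

Now apply Lemma 3 to $(p_i-p_i^\circ)/p_i^*$ with $s=\theta/2-2\epsilon$. The remainder in (14) is $O(n^{-\theta+2\epsilon})$, as required. Since $p^*>0$, the interference estimate is Lipschitz in $(p,c)$ near $(p^*,c^*)$, with a Lipschitz constant that has all moments. The difference of the two noises therefore satisfies the moment condition. Since $\epsilon$ is arbitrary, the theorem follows. □

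## APPENDIX E
## PROOF OF THEOREM 4

*Part 1:* Take an integer $P>\|p^*\|$. On the event that all powers stay below $P$, the algorithm coincides with its clipped version, which converges by Theorem 2. Now take the union over $P$.

*Part 2:* The matrix $F$ of Appendix D has spectral radius below one, so $\nu=(\mathrm{Id}-F^T)^{-1}\mathbf1$ is positive. Consider the following potential, which resembles those used for policy mirror descent [14]:
$$\Lambda=\sum_i\nu_i\Big(\frac{p_i}{\bar\alpha_i}+\frac{\Gamma_i|c_i-c_i^*|^2}{\bar\mu_i}\Big).$$
We may assume $a(n)\le1$. Expanding the quadratic form gives
$$2\Gamma_i(c_i-c_i^*)^TA_i(p)c_i\ge J_i(p,c_i)-J_i(p,c_i^*)+\Gamma_i\sigma^2|c_i-c_i^*|^2.$$
Also, $\nu^T(J(p,c^*)-p)=-\mathbf1^T(p-p^*)$. Hence there is a $\lambda_0>0$ such that, on each bounded set of states,
$$E_n\Lambda'-\Lambda\le a(n)(\mathbf1^Tp^*-\lambda_0\Lambda)+Ca(n)^2,\qquad E_n(\Lambda'-\Lambda)^2\le Ca(n)^2.$$
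Put $R=\max\{\Lambda(0),\mathbf1^Tp^*/\lambda_0\}$ and $\Phi=((\Lambda-R)^+)^2$. As long as $\Lambda\le R+1$, we have $E_n\Phi'\le\Phi+Ca(n)^2$. By optional stopping, $\Lambda$ ever exceeds $R+1$ with probability at most $C\sum a(n)^2$. Part 1 completes the argument.

*Part 3:* By linear independence, there is a $\lambda_1>0$ with
$$|\Pi_1z_1|\ge2\lambda_1\sqrt{p_2}-|v_1|,\qquad|\Pi_2z_2|\ge2\lambda_1\sqrt{p_1}-|v_2|.$$
Let $R_n=2^nR$. Let $\mathcal A_n$ be the event that $p_i(n)\ge R_n$ and $|c_i(n)|\ge R_n$ for $i=1,2$. Given the history and the symbols, $c_i^Tz_i$ is Gaussian with standard deviation $\sigma|c_i|$. Thus, on $\mathcal A_n$, with conditional probability at least $1-CR_n^{-1/4}$,
$$|c_i^Tz_i|\ge R_n^{-1/4}|c_i|,\qquad|\Pi_iz_i|\ge\lambda_1R_n^{1/2},\qquad i=1,2.$$
In that case, (6) gives
$$p_i'\ge\alpha_i\Gamma_iR_n^{3/2},\qquad|c_i'|\ge(\lambda_1\mu_iR_n^{1/4}-1)|c_i|.$$
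The steps decay at most polynomially. For large $R$, these bounds therefore imply $\mathcal A_{n+1}$ at every $n$, and the failure probabilities sum to at most $1/2$.

It remains to reach $\mathcal A_1$. Choose unit vectors $e_i\perp s_i$. Given the symbols, each of the four events $|c_i^Tz_i|\le t|c_i|$ and $|e_i^Tz_i|\le t$, $i=1,2$, confines the Gaussian noise vector to a slab of width $2t$. Four such slabs cover at most half the volume of the centered ball of radius $Ct$. Hence all four events fail with probability at least some $\delta(t)>0$, whatever the state. Then $p_i'\ge\alpha_i\Gamma_it^2$ and $|c_i'|\ge\mu_it^2-1$, which gives $\mathcal A_1$ for large $t$.

Thus $p_1\to\infty$ with probability at least $\delta(t)/2$ from every initial state. With constant steps, the same bound holds conditionally at every time. By Lévy's zero–one law, the probability is then one. □

## APPENDIX F
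## PROOF OF THEOREM 5

Index the users modulo six and give each its own base station. Let $s_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)^T$. Let $h_{ij}=1$ for $j\in\{i,i-1,i-2\}$, and $h_{ij}=0$ otherwise. Take $\gamma_i=4/3$ and $\sigma^2=3/4$. Write $c_i=s_i+t_ie_i/\sqrt3$, where $e_i\perp s_i$ is the unit vector with $e_i^Ts_{i-1}=-\sqrt3/2$. Then
$$J_i=1+\tfrac13\big[p_{i-1}(1+t_i)^2+p_{i-2}(1-t_i)^2+t_i^2\big].$$
This is minimized at
$$t_i=\frac{p_{i-2}-p_{i-1}}{p_{i-1}+p_{i-2}+1}\in(-1,1),$$
and $p^*=(3,\dots,3)$.

Fix a large $T_0$. In phase $k$, which lasts $\lceil T_0/\eta_k\rceil$ steps, one of the twelve variables is *active* and has step size $\eta_k$. The others have step size $\eta_{k+1}$. In the *ideal* version of a phase, the inactive variables are frozen, and the active one follows its mean differential equation for time $T_0$. An active $t_i$ then approaches its minimizer at exponential rate at least $\sigma^2$. An active $p_i$ approaches $J_i$ at rate one, stopping if it reaches $100$.

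We use the finite-horizon approximation theorem for projected stochastic approximation [18]. For a locally Lipschitz mean field and locally bounded noise variance, the iterates converge in probability to the solution of the projected differential equation as the step tends to zero, uniformly over compact sets of initial states. Here the relative drift $\eta_{k+1}/\eta_k$ of the inactive variables is also made to vanish.

We can therefore choose a summable sequence $\eta_k$ that decreases fast enough for the following to hold. From any state with all $|t_i|\le2$, phase $k$ ends within $\epsilon2^{-k}$ of its ideal version in each variable, except with probability $\epsilon2^{-k}$. We work on the event that no exception occurs, which has probability at least $1-\epsilon$. We may assume that $\epsilon$ is small.

Start from $p_1=100$ and $t_2=0.85$, with all other powers equal to $5$ and all other $t_j=0$. Round $i=1,2,\dots$ consists of four phases. We show by induction that it starts with
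$$p_i\ge99,\qquad p_j\le6\ \ (j\ne i),\qquad t_{i+1}\ge0.8.\tag{15}$$

1. Activate $t_{i+2}$. Its minimizer is at least $93/106$, so its ideal final value is at least $0.85$.
2. Activate $p_{i+1}$. Since $J_{i+1}\ge99(1.8)^2/3>106$, its ideal final value is $100$.
3. Activate $t_i$. Since $p_{i-1},p_{i-2}\le6$, the minimum of $J_i$ is at most $5$. The phase therefore ends with $J_i\le5.2$.
4. Activate $p_i$. Its ideal final value is at most $5.5$.

All ideal final values of active filter variables lie in $[-1.1,1.1]$. At the end of any phase, each variable is within $\epsilon$ of its ideal value from its last active phase, or of its initial value if it has not been active. Hence the bounds used above persist for as long as they are needed, and (15) holds for round $i+1$.

Each step-size sequence is nonincreasing. It is not summable, because its variable is active infinitely often. Its squares sum to at most $(T_0+1)\sum\eta_k<\infty$. The step sizes are therefore regular, and (15) gives the claimed oscillation. □
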